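# A short proof of the oracle property of the moderately clipped LASSO in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The moderately clipped LASSO (MCL) joins the LASSO to the minimax concave penalty. Lee, Ku and Kwon (2020) state that, in a high-dimensional generalized linear model, the LASSO fitted on the true variables maximizes the MCL criterion over all sparse vectors with probability tending to one. We give a short, self-contained proof from one expansion of the score and one scalar inequality for the penalty. The only result quoted is Rosenthal's moment inequality. The printed theorem omits a lower bound on the tuning parameter that its proof uses, and it is false without one. We restore that bound, keep all the rates, and also obtain uniqueness of the maximizer.

Keywords: generalized linear model, global optimality, moderately clipped LASSO, oracle property

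## 1. Introduction

Penalized likelihood is a standard way to select variables when predictors outnumber observations. The LASSO (Tibshirani, 1996) shrinks every coefficient, whereas the smoothly clipped absolute deviation (SCAD) (Fan and Li, 2001) and the minimax concave penalty (MCP) (Zhang, 2010) leave large coefficients unshrunk. The moderately clipped LASSO (MCL) (Kwon *et al.*, 2015) acts as the MCP near zero and as a weaker LASSO away from zero. Its criterion need not be concave, so identifying the global maximizer requires an argument.

Two kinds of argument are relevant here. The first assumes that the curvature of the likelihood dominates the concavity of the penalty (Fan and Lv, 2011; Loh and Wainwright, 2017). That assumption is not available in the theorem considered below. The second compares a competitor with the oracle estimator coordinate by coordinate, as for the SCAD in Kim *et al.* (2008) and Kwon and Kim (2012). Further global results for least squares are in Kim and Kwon (2012) and Zhang and Zhang (2012).

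Lee *et al.* (2020) follow the second route for the MCL in the generalized linear model (GLM). They import three lemmas: a criterion for local maxima, a consistency theorem and a set of tail bounds. They then split a tail probability into four terms, prove a low-dimensional theorem in four cases, and reduce the general theorem to it.

In this paper, two observations replace those steps. First, a single expansion of the score, with a single error term, both locates the oracle estimator and bounds its inactive scores. Second, at the oracle estimator the penalty is supported from below by a parabola of arbitrarily small curvature. Any positive curvature of the likelihood then gives global optimality, without distinguishing large and small coordinates of the competitor.

Several ingredients are borrowed. Localization on a sphere is as in Fan and Li (2001) and Fan and Peng (2004). Fan *et al.* (2014) isolate the two properties of the oracle estimator that we use, and eliminate the active coordinates from the score equations in logistic regression. We eliminate them with the Fisher information, which produces the efficient score (Neyman, 1959; Ning and Liu, 2017). Measuring the concavity of a penalty relative to an oracle vector appears in Feng and Zhang (2019).

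Section 2 defines the MCL, Section 3 states the theorems, and Section 4 concludes. The Appendices contain the conditions and proofs.

## 2. Moderately clipped LASSO for the GLM

Let $\mathbf z_i=(y_i,\boldsymbol x_i)$, $i\le n$, be independent and identically distributed observations from a GLM with conditional density $f(y|\boldsymbol x;\boldsymbol\beta)$, $\boldsymbol\beta\in\mathbb R^p$. Put $\ell_i(\boldsymbol\beta)=\log f(y_i|\boldsymbol x_i;\boldsymbol\beta)$ and $L=n^{-1}\sum_i\ell_i$. As in Lee *et al.* (2020, Section 2.2), $L$ is taken to be concave, with a continuous Hessian. The MCL criterion is

$$Q(\boldsymbol\beta)=L(\boldsymbol\beta)-\sum_{j=1}^pJ(|\beta_j|),\qquad J(t)=\int_0^t\max\left(\lambda-\frac sa,\ \gamma\right)ds,$$

where $\lambda\ge\gamma\ge0$ and $a>1$ is fixed. The penalty is nondecreasing. With $\mu=\lambda-\gamma$, integration gives, for all $t\ge0$,

$$J(t)\ge\lambda t-\frac{t^2}{2a},\qquad J(t)=\gamma t+\frac{a\mu^2}{2}-\frac{(a\mu-t)_+^2}{2a}.\tag{2.1}$$

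Lee *et al.* (2020) print the constant $a\mu^2/2$ as $a(\lambda^2-\gamma^2)/2$. This is a misprint, since their penalty is stated to be smooth.

## 3. Asymptotic properties

Let $\boldsymbol\beta^*$ be the true coefficient vector, $\mathcal A$ its support and $q=|\mathcal A|\ge1$. Write $V_{\mathcal T}$ for the space of vectors vanishing outside an index set $\mathcal T$. The oracle LASSO is

$$\hat{\boldsymbol\beta}=\underset{\boldsymbol\beta\in V_{\mathcal A}}{\operatorname{argmax}}\ F(\boldsymbol\beta),\qquad F(\boldsymbol\beta)=L(\boldsymbol\beta)-\gamma\|\boldsymbol\beta\|_1.\tag{3.1}$$

Conditions (C1)–(C6) of Lee *et al.* (2020) are given in Appendix A. They involve constants $0<5c_1<c_2\le1$ and an integer $k\ge1$. The tuning parameters satisfy

$$\lambda=o\big(n^{-(1-c_2+c_1)/2}\big),\qquad\gamma=o\big(n^{-(1+c_1)/2}\big),\qquad\frac{p}{(\sqrt n\lambda)^{2k}}\to0.\tag{3.2}$$

**Theorem 1.** *(Local optimality) Under (C1)–(C5) and (3.2), $\hat{\boldsymbol\beta}$ is a local maximizer of $Q$ with probability tending to one.*

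The main theorem concerns the set $\boldsymbol\Gamma_r$ of vectors with at most $r$ nonzero entries.

**Theorem 2.** *(Global optimality) Under (C1)–(C6) and (3.2), with probability tending to one, $\hat{\boldsymbol\beta}$ is the unique maximizer of $Q$ on $\boldsymbol\Gamma_r$ for every $q\le r<n/2$. In particular,*

$$\mathbf P\Big(\sup_{\boldsymbol\beta\in\boldsymbol\Gamma_r}Q(\boldsymbol\beta)=Q(\hat{\boldsymbol\beta})\Big)\to1.$$

Conditions (3.2) are exactly those of Lemma 4 in Lee *et al.* (2020), from which they deduce Theorem 2. Their proof of Theorem 1 uses them too. Their theorem statements replace the last condition by $p=o(n^{(c_2-c_1)k})$, which is equivalent to the existence of a $\lambda$ satisfying (3.2). Thus we cover the same range of $p$.

Without a lower bound on $\lambda$, both statements are false. Take $p=2$ and $y=x_1+\varepsilon$, with $x_1,x_2,\varepsilon$ independent and standard normal. Let $\gamma=0$ and $\lambda=1/n$. All the printed hypotheses hold with $c_1=1/10$ and $c_2=k=1$. Local optimality, and hence optimality on $\boldsymbol\Gamma_2$, requires $|\partial_2L(\hat{\boldsymbol\beta})|\le1/n$. This event has vanishing probability because $\sqrt n\,\partial_2L(\hat{\boldsymbol\beta})$ is asymptotically standard normal.

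The original proof also uses more than its hypotheses in two places. Its bound on the term $\mathbf P_3$ needs $\sqrt n\lambda/q\to\infty$, which (3.2) does not imply and which we do not use. It also applies (C6) to sets of size up to $2r$, although (C6) is stated for sizes below $n/2$. If (C6) is read in that wider sense, Appendix B is the entire proof. Appendix C supplies the largest $q$ values of $r$ under (C6) as printed.

## 4. Concluding remarks

The oracle property of the MCL rests on two facts: the active coefficients of the oracle LASSO are much larger than $\lambda$, and its inactive scores are much smaller than $\lambda$. Together they make the concavity of the penalty negligible as seen from the oracle LASSO. This explains why no relation between $a$ and the curvature of the likelihood is needed.

## Appendix A: Regularity conditions

Write $S=\nabla L$ and $\mathbf H=-\nabla^2L$. A set subscript selects a subvector or principal submatrix. The norm $\|\cdot\|$ is Euclidean, and $M_1,\dots,M_7$ are positive constants.

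**(C1)** $q=O(n^{c_1})$ and $m^*:=\min_{j\in\mathcal A}|\beta_j^*|\ge M_1n^{-(1-c_2)/2}$, where $0<5c_1<c_2\le1$.

**(C2)** $E\nabla\ell_1(\boldsymbol\beta^*)=\mathbf 0$ and $\mathbf I:=E\{\nabla\ell_1(\boldsymbol\beta^*)\nabla\ell_1(\boldsymbol\beta^*)^T\}=-E\nabla^2\ell_1(\boldsymbol\beta^*)$.

**(C3)** The eigenvalues of $\mathbf I_{\mathcal A}$ lie in $[M_2,M_3]$.

**(C4)** On a neighborhood $\boldsymbol\Gamma$ of $\boldsymbol\beta^*$, all third partial derivatives of $\ell_1$ exist and are bounded in absolute value by $U(\mathbf z_1)$, almost surely.

**(C5)** For an integer $k\ge1$ and all $j,l\le p$,

$$E\{\partial_j\ell_1(\boldsymbol\beta^*)\}^{2k}<M_4,\qquad E\{\partial_j\partial_l\ell_1(\boldsymbol\beta^*)\}^{2k}<M_5,\qquad E\,U(\mathbf z_1)^{2k}<M_6.$$

**(C6)** For all large $n$, the smallest eigenvalue of $\mathbf H_{\mathcal T}(\boldsymbol\beta)$ exceeds $M_7$ whenever $|\mathcal T|<n/2$ and $\boldsymbol\beta\in V_{\mathcal T}$.

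**Remark 1.** Lee *et al.* (2020) leave the size of $\boldsymbol\Gamma$ implicit, and Fan and Peng (2004) call it "large enough". We take it to contain the ball of radius $2\sqrt q\lambda$ about $\boldsymbol\beta^*$. This radius tends to zero, so a ball of any fixed radius suffices. Appendix B needs only a radius of larger order than $\sqrt{q/n}$, which the original proof also needs in order to apply (C4) between $\boldsymbol\beta^*$ and $\hat{\boldsymbol\beta}$. It is enough for (C6) to hold with probability tending to one.

## Appendix B: Proofs

Rosenthal's (1970) inequality states that independent, identically distributed, centered variables satisfy

$$E\Big|\sum_{i=1}^nX_i\Big|^m\le C_m\big\{(nEX_1^2)^{m/2}+nE|X_1|^m\big\},\qquad m\ge2,$$

where $C_m$ depends only on $m$. Their average therefore satisfies

$$\|\bar X\|_{L^{2k}}\le C\big(n^{-1/2}\|X_1\|_{L^2}+n^{-3/4}\|X_1\|_{L^{2k}}\big),\tag{B.1}$$

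with $C$ depending only on $k$. For $k\ge2$ take $m=2k$, and for $k=1$ the first term alone suffices. All orders of magnitude below are uniform in the coordinate indices.

**Lemma 1.** *Assume (C1)–(C5) and (3.2), and fix $\theta\in(0,1]$. With probability tending to one, the maximum in (3.1) is attained, and every maximizer satisfies*

$$\begin{aligned}&\theta|\hat\beta_j|\ge a\lambda,\quad S_j(\hat{\boldsymbol\beta})=\gamma\operatorname{sign}(\hat\beta_j),&&j\in\mathcal A,\\&|S_j(\hat{\boldsymbol\beta})|\le\theta\lambda,&&j\notin\mathcal A.\end{aligned}\tag{B.2}$$

**Proof of Lemma 1:** Let $\rho=K\sqrt{q/n}$, where $K\to\infty$ and $K\le\min(\log n,\sqrt n\lambda)$. Put $S^*=S(\boldsymbol\beta^*)$ and $\bar U=n^{-1}\sum_iU(\mathbf z_i)$. For $\mathbf u\in V_{\mathcal A}$ with $\|\mathbf u\|\le\rho$ and every $j\le p$, Taylor's formula and (C4) give

$$\big|S_j(\boldsymbol\beta^*+\mathbf u)-S_j^*+(\mathbf{Iu})_j\big|\le R_j:=\rho\sum_{l\in\mathcal A}|H_{jl}(\boldsymbol\beta^*)-I_{jl}|+q\rho^2\bar U.\tag{B.3}$$

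By (C2), (C5) and (B.1), $\|R_j\|_{L^{2k}}=O(q\rho/\sqrt n+q\rho^2)=O(q^2\log^2n/n)$. Set $W_j=R_j+\gamma$. Since $5c_1<1$ and $\gamma=o(n^{-(1+c_1)/2})$,

$$\|W_j\|_{L^{2k}}=o\big((nq)^{-1/2}\big).\tag{B.4}$$

*Active coordinates.* For $\mathbf u\in V_{\mathcal A}$ with $\|\mathbf u\|=\rho$, integrate (B.3) along the segment from $\mathbf 0$ to $\mathbf u$ and use (C3):

$$F(\boldsymbol\beta^*+\mathbf u)-F(\boldsymbol\beta^*)\le\rho\big(\|S_{\mathcal A}^*\|+\|W_{\mathcal A}\|-M_2\rho/2\big).$$

Both norms on the right have second moment $O(q/n)=o(\rho^2)$, so the right side is negative with probability tending to one. On that event, concavity shows that $F$ attains its maximum on $V_{\mathcal A}$, and that every maximizer has $\|\boldsymbol\delta\|<\rho$, where $\boldsymbol\delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$.

Both $\rho$ and $\lambda$ are $o(m^*)$. Hence $|\hat\beta_j|\ge m^*-\rho\ge a\lambda/\theta>0$ for $j\in\mathcal A$ and large $n$. Differentiating $F$ in these coordinates gives $S_j(\hat{\boldsymbol\beta})=\gamma\operatorname{sign}(\hat\beta_j)$.

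*Inactive coordinates.* For $j\notin\mathcal A$, let $\mathbf v_j=\mathbf I_{\mathcal A}^{-1}(I_{lj})_{l\in\mathcal A}$. This vector is nonrandom, and $(\mathbf I\boldsymbol\delta)_j=\mathbf v_j^T(\mathbf I\boldsymbol\delta)_{\mathcal A}$. At $\mathbf u=\boldsymbol\delta$, the rows $l\in\mathcal A$ of (B.3) give $|S_l^*-(\mathbf I\boldsymbol\delta)_l|\le W_l$. Substituting into row $j$,

$$|S_j(\hat{\boldsymbol\beta})|\le Z_j:=|S_j^*-\mathbf v_j^TS_{\mathcal A}^*|+W_j+\sum_{l\in\mathcal A}|v_{jl}|W_l.$$

Here $S_j^*-\mathbf v_j^TS_{\mathcal A}^*$ is the average of $n$ independent copies of the centered variable $\xi_j=\partial_j\ell_1(\boldsymbol\beta^*)-\mathbf v_j^T\nabla_{\mathcal A}\ell_1(\boldsymbol\beta^*)$. By (C2) and (C5),

$$E\xi_j^2+\mathbf v_j^T\mathbf I_{\mathcal A}\mathbf v_j=I_{jj}=O(1).$$

Thus $\|\xi_j\|_{L^2}=O(1)$, and (C3) gives $\|\mathbf v_j\|_1\le\sqrt q\|\mathbf v_j\|=O(\sqrt q)$. Then (C5) gives $\|\xi_j\|_{L^{2k}}=O(\sqrt q)=O(n^{1/4})$. It follows from (B.1) and (B.4) that $\|Z_j\|_{L^{2k}}=O(n^{-1/2})$. By Markov's inequality,

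$$\mathbf P\Big(\max_{j\notin\mathcal A}Z_j>\theta\lambda\Big)=O\left(\frac{p}{(\sqrt n\lambda)^{2k}}\right)\to0.\qquad\square$$

**Proof of Theorem 1:** Suppose (B.2) holds with $\theta=1/2$. By continuity and (2.1), every $\boldsymbol\beta$ in a small ball about $\hat{\boldsymbol\beta}$ satisfies $|\beta_j|>a\lambda$ for $j\in\mathcal A$, and

$$|S_j(\boldsymbol\beta)|\le\tfrac34\lambda,\qquad J(|\beta_j|)\ge\tfrac34\lambda|\beta_j|,\qquad j\notin\mathcal A.$$

The projection $\boldsymbol\beta'$ of $\boldsymbol\beta$ onto $V_{\mathcal A}$ lies in the same ball, so the mean value theorem gives $Q(\boldsymbol\beta)\le Q(\boldsymbol\beta')$. By (2.1), $Q(\boldsymbol\beta')-Q(\hat{\boldsymbol\beta})=F(\boldsymbol\beta')-F(\hat{\boldsymbol\beta})\le0$. □

**Lemma 2.** *(Supporting parabola) Let $\lambda>0$ and $\theta\in(0,1]$. Suppose that either $b=0$ and $|g|\le\theta\lambda$, or $\theta|b|\ge a\lambda$ and $g=\gamma\operatorname{sign}(b)$. Then, for every real $t$,*

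$$J(|t|)-J(|b|)\ge g(t-b)-\frac{\theta^2}{2a}(t-b)^2.$$

**Proof of Lemma 2:** If $b=0$, the inequality in (2.1) gives

$$J(|t|)\ge J(\theta|t|)\ge\theta\lambda|t|-\frac{\theta^2t^2}{2a}.$$

Otherwise use the identity in (2.1), together with $(a\mu-|b|)_+=0$, $\gamma(|t|-|b|)\ge g(t-b)$, and

$$(a\mu-|t|)_+\le(\theta|b|-\theta|t|)_+\le\theta|t-b|.\qquad\square$$

**Proof of Theorem 2:** Suppose (B.2) holds with $\theta=\min(1,M_7/64)$. Take $\boldsymbol\beta=\hat{\boldsymbol\beta}+\mathbf u\in\boldsymbol\Gamma_r$ with $\mathbf u\ne\mathbf 0$, and put

$$D(\mathbf u)=L(\hat{\boldsymbol\beta})+S(\hat{\boldsymbol\beta})^T\mathbf u-L(\hat{\boldsymbol\beta}+\mathbf u).$$

Summing Lemma 2 over $(b,g,t)=(\hat\beta_j,S_j(\hat{\boldsymbol\beta}),\beta_j)$, $j\le p$, gives

$$Q(\hat{\boldsymbol\beta})-Q(\boldsymbol\beta)\ge D(\mathbf u)-\frac{\theta^2}{2a}\|\mathbf u\|^2.\tag{B.5}$$

The segment from $\hat{\boldsymbol\beta}$ to $\boldsymbol\beta$ lies in $V_{\mathcal T}$, where $\mathcal T=\mathcal A\cup\operatorname{supp}(\boldsymbol\beta)$. If (C6) applies to $\mathcal T$, then $D(\mathbf u)\ge M_7\|\mathbf u\|^2/2$, so the right side of (B.5) is positive.

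This proves the theorem for $r+q<n/2$, and for every $r$ if (C6) is read as covering sets of size $2r$. The remaining case, $|\mathcal T|\ge n/2$ under the printed (C6), is settled in Appendix C. □

## Appendix C: The largest values of $r$

We keep the notation of the last proof and suppose $n/2\le|\mathcal T|\le r+q$, with $n\ge8q$. We remove $q$ small coordinates so that (C6) applies. Sorting coordinates in this way is familiar from compressed sensing (Candès *et al.*, 2006).

Let $\mathbf w$ agree with $\mathbf u$ on the $q$ indices of $\mathcal T\setminus\mathcal A$ where $|u_j|$ is smallest, and vanish elsewhere. Put $h=\|\mathbf w\|_\infty>0$ and $s=\min(1,\lambda/h)$. At least $n/2-2q\ge n/4$ entries of $\mathbf u-\mathbf w$ have absolute value at least $h$. Therefore

$$\|\mathbf u\|\ge\sqrt n\,h/2,\qquad\|\mathbf u-\mathbf w\|^2\ge\|\mathbf u\|^2/2.\tag{C.1}$$

The vectors $\hat{\boldsymbol\beta}$ and $\mathbf u-\mathbf w$ are supported in a common set of size at most $r$. Since $D$ is convex and $D(\mathbf 0)=0$, (C6) yields

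$$sD(\mathbf u)\ge D(s\mathbf u)\ge2D\Big(\frac{s(\mathbf u-\mathbf w)}2\Big)-D(-s\mathbf w)\ge\frac{M_7}{8}s^2\|\mathbf u\|^2-D(-s\mathbf w).\tag{C.2}$$

The segment from $\hat{\boldsymbol\beta}$ to $\hat{\boldsymbol\beta}-s\mathbf w$ lies within Euclidean distance $2\sqrt q\lambda$ and $\ell_1$ distance $2q\lambda$ of $\boldsymbol\beta^*$. As $\mathbf H$ is positive semidefinite, (C4) bounds the absolute values of its entries on this segment by

$$G=\max_{j\le p}H_{jj}(\boldsymbol\beta^*)+2q\lambda\bar U.$$

By (B.1) and (C5), the maximum is $O(1)+O_p(p^{1/(2k)}/\sqrt n)=O_p(1)$. Hence $G=O_p(q)$ and $Gq^2/n=o_p(1)$. With probability tending to one, (C.1) now gives, simultaneously for all such $\mathbf u$,

$$D(-s\mathbf w)\le\frac G2(sqh)^2\le\frac{2Gq^2}{n}s^2\|\mathbf u\|^2\le\frac{M_7}{16}s^2\|\mathbf u\|^2.$$

By (C.2), $D(\mathbf u)\ge M_7s\|\mathbf u\|^2/16$. If $s=1$, the right side of (B.5) is again positive.

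If $s=\lambda/h<1$, then (C.1) and $\|\mathbf u\|_1\le\sqrt n\|\mathbf u\|$ give $D(\mathbf u)\ge M_7\lambda\|\mathbf u\|_1/32$. Lemma 2 remains true with $\theta\lambda|t-b|$ in place of $\theta^2(t-b)^2/(2a)$: use $J\ge0$ when $b=0$, and $(a\mu-|t|)_+^2\le a\lambda\cdot\theta|t-b|$ otherwise. Summing as in (B.5),

$$Q(\hat{\boldsymbol\beta})-Q(\boldsymbol\beta)\ge\Big(\frac{M_7}{32}-\theta\Big)\lambda\|\mathbf u\|_1>0.\qquad\square$$

## References

Candès EJ, Romberg JK, and Tao T (2006). Stable signal recovery from incomplete and inaccurate measurements, *Communications on Pure and Applied Mathematics*, **59**, 1207–1223.

Fan J and Li R (2001). Variable selection via nonconcave penalized likelihood and its oracle properties, *Journal of the American Statistical Association*, **96**, 1348–1360.

Fan J and Lv J (2011). Nonconcave penalized likelihood with NP-dimensionality, *IEEE Transactions on Information Theory*, **57**, 5467–5484.

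Fan J and Peng H (2004). Nonconcave penalized likelihood with a diverging number of parameters, *The Annals of Statistics*, **32**, 928–961.

Fan J, Xue L, and Zou H (2014). Strong oracle optimality of folded concave penalized estimation, *The Annals of Statistics*, **42**, 819–849.

Feng L and Zhang CH (2019). Sorted concave penalized regression, *The Annals of Statistics*, **47**, 3069–3098.

Kim Y, Choi H, and Oh HS (2008). Smoothly clipped absolute deviation on high dimensions, *Journal of the American Statistical Association*, **103**, 1665–1673.

Kim Y and Kwon S (2012). Global optimality of nonconvex penalized estimators, *Biometrika*, **99**, 315–325.

Kwon S and Kim Y (2012). Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions, *Statistica Sinica*, **22**, 629–653.

Kwon S, Lee S, and Kim Y (2015). Moderately clipped LASSO, *Computational Statistics & Data Analysis*, **92**, 53–67.

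Lee S, Ku B, and Kwon S (2020). Moderately clipped LASSO for the high-dimensional generalized linear model, *Communications for Statistical Applications and Methods*, **27**, 445–458.

Loh PL and Wainwright MJ (2017). Support recovery without incoherence: a case for nonconvex regularization, *The Annals of Statistics*, **45**, 2455–2482.

Neyman J (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*, Wiley, New York, 213–234.

Ning Y and Liu H (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models, *The Annals of Statistics*, **45**, 158–195.

Rosenthal HP (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel Journal of Mathematics*, **8**, 273–303.

Tibshirani R (1996). Regression shrinkage and selection via the lasso, *Journal of the Royal Statistical Society, Series B*, **58**, 267–288.

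Zhang CH (2010). Nearly unbiased variable selection under minimax concave penalty, *The Annals of Statistics*, **38**, 894–942.

Zhang CH and Zhang T (2012). A general theory of concave regularization for high-dimensional sparse estimation problems, *Statistical Science*, **27**, 576–593.
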